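# A Dimension-Free Weight Bound for Memorization with Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can fit arbitrary labels, and a basic question is how small such a network can be. Rajput, Sreenivasan, Papailiopoulos and Karbasi (2021) showed that threshold networks memorize $n$ points in $d$ dimensions, separated by $\delta$, with $\widetilde O(1/\delta+\sqrt n)$ neurons and $\widetilde O(d/\delta+n)$ weights. We remove both $d$ and $\delta$ from the weight bound: $O(\frac{\log n}{\delta}+\sqrt{n/\log n})$ neurons and $O(n)$ nonzero weights suffice. The main tool is a sparsification theorem for arbitrary point sets. If $m$ hyperplanes separate $n$ points, then so do $O(m+n^{1/3})$ hyperplanes with $O(n)$ nonzero coefficients in total. The positions of the nonzero weights depend on the points, and we prove that this is necessary. When the positions must be fixed in advance, we show that the optimal number of weights for points in the unit ball is $\Theta\big(\frac n{\log n}+\frac d\delta\log(1+\min\{d,\log n\})\big)$, for small $\delta$ and $n\ge\delta^{-1.1}$.

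## 1 Introduction

Neural networks are routinely trained until they fit every training label, and they can do so even when the labels are random (Zhang et al., 2017). The ability to fit every labeling of a dataset is called *memorization*.

For threshold networks, Baum (1988) showed that one hidden layer with $O(\lceil n/d\rceil)$ neurons memorizes $n$ points in general position in $\mathbb R^d$, and asked whether depth can reduce the number of neurons. Vershynin (2020) obtained $\widetilde O(e^{1/\delta^2}+\sqrt n)$ neurons for $\delta$-separated points on the sphere. Rajput et al. (2021) improved this to $\widetilde O(1/\delta+\sqrt n)$ neurons and $\widetilde O(d/\delta+n)$ weights.

The term $d/\delta$ comes from a dense first layer, and it can far exceed the number of labels. For $d=n$ and $\delta=n^{-1/2}$, their network spends about $n^{3/2}$ weights to store $n$ bits. One can instead separate the points with $n-1$ axis-parallel hyperplanes, but this takes $n-1$ neurons. We show that few neurons and few weights can be had together.

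**Theorem (Informal).** *Every $\delta$-separated dataset of size $n$, in any dimension, can be memorized by a threshold network with $\widetilde O(1/\delta+\sqrt n)$ neurons and $O(n)$ nonzero weights.*

The weight bound hides no logarithms, and it is optimal whenever $n\le d/\delta$. Table 1 compares it with earlier results.

| Reference | Neurons | Weights | Assumptions | Wiring |
|---|---|---|---|---|
| Baum (1988) | $O(\lceil n/d\rceil)$ | $O(n+d)$ | general position | fixed |
| Vershynin (2020) | $\widetilde O(e^{1/\delta^2}+\sqrt n)$ | $\widetilde O(e^{1/\delta^2}(d+\sqrt n)+n)$ | $\delta$-separation, sphere | fixed |
| Rajput et al. (2021) | $O(\frac{\log^2n}{\delta}+\sqrt n\log^2n)$ | $O(\frac{(d+\log n)\log n}{\delta}+n\log^2n)$ | $\delta$-separation | fixed |
| **Theorem 1** | $O(\frac{\log n}{\delta}+\sqrt{n/\log n})$ | $O(\min\{n,\frac{d\log n}{\delta}+\frac n{\log n}\})$ | $\delta$-separation | depends on the points |
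| **Theorem 3** | $O(\frac{d\log\log n}{\delta}+\sqrt{n/\log n})$ | $O(\frac{d\log\log n}{\delta}+\frac n{\log n})$ | $\delta$-separation, ball | fixed |

*Table 1: Sizes of threshold networks that memorize $n$ points. The wiring is the set of weights that may be nonzero.*

The wiring of our first layer depends on the points, though not on their labels, whereas Rajput et al. use one wiring for all datasets. Under their stricter requirement the term $d/\delta$ cannot be removed, and we determine the factor that multiplies it.

**Theorem (Informal).** *Suppose that $n\ge\delta^{-1.1}$ and $d\ge\log n$. The smallest single wiring that memorizes all $\delta$-separated datasets of at most $n$ points in the unit ball has $\Theta(\frac d\delta\log\log n+\frac n{\log n})$ weights.*

Section 2 reviews related work, Section 3 gives definitions, and Section 4 states the results. Sections 5, 6 and 7 outline the main construction, the refined weight bounds and the lower bound. Section 8 concludes, and the appendices contain the complete proofs.

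## 2 Related works

**Memorization with threshold activation.** To our knowledge, the bound of Rajput et al. (2021) is the best published worst-case bound for separated data. It is the one quoted by Dirksen, Finke and Geuchen (2026) and by Yang and Yang (2026). Rajput et al. also proved that the first layer may need $\widetilde\Omega(1/\sqrt\delta)$ neurons. Our lower bound borrows their idea of placing small clusters at random centers. Dirksen, Finke and Genzel (2024) give bounds that depend on the geometry of the two classes, again with a dense random first layer.

**Threshold circuits on Boolean inputs.** Nechiporuk (1964) and Lupanov (1973) showed that the hardest Boolean functions of $b$ bits have threshold circuits of $\Theta(\sqrt{2^b/b})$ gates. Maass (1994) used their methods to store logarithmically many bits per weight. Harel et al. (2024) memorize partial Boolean functions with binary weights, and Chashkin (2014) constructs linear maps of linear complexity that are injective on a given set. Our layers after the first are assembled from such known ideas, together with multilevel hashing (Broder and Karlin, 1990). The new ideas in this paper concern the first layer.

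**Memorization with ReLU activation.** ReLU networks memorize separated data with sublinearly many parameters (Park et al., 2021), and $\widetilde O(d+\sqrt n)$ parameters suffice (Vardi et al., 2022). These networks pay for the dimension only once, by projecting the data onto a line. A threshold neuron passes on only one bit of a projection, so this method does not apply here.

## 3 Preliminaries

A threshold network is a composition of layers $z\mapsto\sigma(Az+b)$, where $\sigma(t)=\mathbf 1_{t\ge0}$ acts coordinatewise. The last layer has one neuron, and there are no skip connections. A *wiring* specifies the layer widths and the matrix entries that may be nonzero. Its *number of weights* is the number of these entries. Counting biases too would change none of our bounds.

**Definition 1.** A wiring *memorizes* a finite set $X\subset\mathbb R^d$ if every labeling $X\to\{0,1\}$ is computed by some network with that wiring.

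**Definition 2** (Rajput et al., 2021)**.** For $0<\delta\le1$, a set is *$\delta$-separated* if it satisfies at least one of the following assumptions.

**Assumption 1.** The points are nonzero, and the angle between any two is at least $\delta$.

**Assumption 2.** The points have Euclidean norm at most $1$, and the distance between any two is at least $\delta$.

We identify a hyperplane with an affine function $h(x)=\langle w,x\rangle+b$. Its *cost* is the number of nonzero entries of $w$, and the cost of a family is the sum of the costs of its members. The hyperplane *cuts* a pair $x,y$ if $\sigma(h(x))\ne\sigma(h(y))$. A family partitions $X$ into *cells*, where two points share a cell if no member cuts them. The family *separates* $X$ if all cells are single points.

**Fact 1** (Rajput et al., 2021, Lemmas 1 and 2)**.** *Every $\delta$-separated set of $n\ge2$ points is separated by $O(\frac{\log n}\delta)$ hyperplanes.*

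**Notation:** Logarithms are in base 2, and $n\ge2$. All implied constants are absolute, and a tilde hides logarithmic factors. We write $\hat x=(x,1)\in\mathbb R^{d+1}$, $e_j$ for the standard basis vectors, and $H$ for the binary entropy function.

## 4 Main results

The main theorem applies to any point set. Separation enters only through Fact 1.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be a set of $n$ points that can be separated by $m$ hyperplanes. Then $X$ is memorized by a wiring with $O(m+\sqrt{n/\log n})$ neurons and $O(\min\{n,\ dm+n/\log n\})$ weights. In particular, every $\delta$-separated set of $n$ points is memorized with*
$$O\left(\frac{\log n}{\delta}+\sqrt{\frac n{\log n}}\right)\text{ neurons}\qquad\text{and}\qquad O\left(\min\left\{n,\ \frac{d\log n}{\delta}+\frac n{\log n}\right\}\right)\text{ weights.}$$

For $\delta$-separated data the depth is $O(\log(2/\delta))$, and it is bounded when $\delta\ge n^{-0.49}$. The wiring that gives the second term of the minimum depends only on $n$, $d$ and $\delta$. The first term comes from the following geometric result.

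**Theorem 2.** *Suppose that $m$ hyperplanes separate a set $X$ of $n$ points. Let $M\ge\max\{m,16\}$ and $\lambda=1+\frac{\log n}{\log M}$. Then $X$ is separated by at most $9\lambda^2M$ hyperplanes of total cost at most $14\lambda n$.*

The factor $\lambda$ in the cost is necessary when $\log n\le M\le n$ (Remark 1 in Appendix B).

Next we ask for the least number of weights, with no restriction on neurons or depth. Let $W(n,d,\delta)$ be the least number such that every set of at most $n$ points in $\mathbb R^d$ satisfying Assumption 2 is memorized by a wiring with at most that many weights. Define $W_{\rm fix}(n,d,\delta)$ in the same way, but with one wiring for all such sets. Put
$$\Lambda(r)=\log\big(1+\min\{d,\log(2+r)\}\big).$$

**Theorem 3.** *For all $n$, $d$ and $\delta$,*
$$W=O\left(\frac n{\log n}+\min\left\{n,\ \frac d\delta\,\Lambda\Big(\frac{n\delta}{d}\Big)\right\}\right),\qquad W_{\rm fix}=O\left(\frac n{\log n}+\min\left\{nd,\ \frac d\delta\,\Lambda(n\delta)\right\}\right).$$

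**Theorem 4.** *Let $\delta\le10^{-4}$, and suppose that some set of $n$ points in $\mathbb R^d$ satisfies Assumption 2. Then*
$$W=\Omega\left(\frac n{\log n}+\min\left\{n,\ \frac d\delta\,\Lambda\Big(\frac{n\delta}{d\log(1/\delta)}\Big)\right\}\right),$$
$$W_{\rm fix}=\Omega\left(\frac n{\log n}+\min\left\{nd,\ \frac d\delta\,\Lambda\Big(\frac{n\delta}{\log(1/\delta)}\Big)\right\}\right).$$

Write $r=n\delta/d$ in the case of $W$ and $r=n\delta$ in the case of $W_{\rm fix}$. Since $\Lambda(\sqrt r)=\Theta(\Lambda(r))$, Theorems 3 and 4 agree up to a constant unless $1<r<\log^2(1/\delta)$. In that range they differ by at most a factor $O(\log\log\log(1/\delta))$. We record three cases.

**Corollary 1.** *Under the hypotheses of Theorem 4:*

1. *If $n\le d/\delta$, then $W=\Theta(n)$.*
2. *If $n\ge(d/\delta)\log^2n$, then $W=\Theta(n/\log n)$.*
3. *If $n\ge\delta^{-1.1}$, then $W_{\rm fix}=\Theta\big(\frac n{\log n}+\frac d\delta\log(1+\min\{d,\log n\})\big)$.*

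In the first two cases the network of Theorem 1 has the optimal order of weights. Between them it is within a factor $O(\log n)$ of optimal. The networks of Theorem 3 may have many more neurons than those of Theorem 1.

## 5 Memorization with a linear number of weights

This section outlines the proofs of Theorems 1 and 2. The details are in Appendices A and B.

**Step 1: Cutting many pairs with one sparse hyperplane.** Take $t$ pairs of points such that each pair has a point outside the affine span of the earlier pairs. One hyperplane of cost at most $2t$ cuts them all. We repeatedly look for $t\approx n/M$ such pairs inside the current cells, allowing each cell only a limited number of pairs. A potential function shows that only $O(\lambda n)$ pairs are ever used.

**Step 2: Finishing in low dimension.** When the search fails, the cells that have reached their limit contain few points, and we repeat Step 1 on those points. Every other cell with more than one point lies in the span of the pairs found. Eventually all unseparated pairs lie in one subspace of dimension $O(n/M)$. There, each of the $m\le M$ original hyperplanes can be rewritten at cost $O(n/M)$.

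**Step 3: Reading off the labels.** The first layer now gives the points distinct binary codes. We shorten the codes with sparse layers and hash them into tables of total size $O(n)$. The tables are evaluated by a constant number of layers of width $O(\sqrt{n/\log n})$.

## 6 Weight complexity of memorization

For Theorem 3 we use only axis-parallel hyperplanes. Fix a parameter $K$. Coordinates of magnitude at least $1/K$ need to be known only to relative precision $\delta/4$, which takes $O(\frac{\log K}\delta)$ thresholds per coordinate. A pair that survives these cuts is at distance $\Omega(\delta)$ on its small coordinates. With $O(1/\delta)$ further random thresholds per coordinate in $[-1/K,1/K]$, it survives with probability $e^{-\Omega(K)}$. Taking $K$ of order $\log n$ explains the factor $\log\log n$. Appendix C also places thresholds at weighted quantiles of the data, which allows a smaller $K$.

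## 7 Lower bound construction

Points spaced $\delta$ apart on the coordinate axes force $\Omega(d/\delta)$ weights. To gain the factor $\Lambda$, we split the coordinates into blocks of size $k$. In each block we place clusters of $s$-sparse points, for $\Omega(\log k)$ values of $s$.

The hyperplanes must extract $\Omega(s)$ bits of entropy from each cluster of sparsity $s$, while one hyperplane extracts $O(\delta)$ bits from an average cluster. Relative to its cost $t$, a hyperplane is most useful when $s\approx k/t$. For much larger $s$ it is wastefully dense. For much smaller $s$ it rarely sees two coordinates of a cluster, and each of its weights, acting alone, serves only one value of $s$. So each value of $s$ requires its own $\Omega(k/\delta)$ weights. Appendix D makes this precise.

## 8 Conclusion

Threshold networks can memorize separated data with $\widetilde O(1/\delta+\sqrt n)$ neurons and $O(n)$ weights, whatever the dimension and the separation. Three questions remain. The first is whether the weight bounds of Theorem 3 can always be attained with the neuron count of Theorem 1. The second is how much numerical precision a sparse first layer needs, which we have not bounded. The third is the triple-logarithmic gap described in Section 4. It arises because we need cluster centers that crowd no thin slab, a requirement related to the occupancy problem studied by Demeter and Zhang (2024).

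## A Proof of Theorem 1

The layers after the first come from the following lemma, proved in Section A.1.

**Lemma 1.** *For all $m$ and $n$, there is a wiring that memorizes every subset of $\{0,1\}^m$ of size at most $n$. It has $O(m+\sqrt{n/\log n})$ neurons, $O(m+n/\log n)$ weights and depth $O(\log(2+mn^{-1/2}\log^3n))$.*

*Proof of Theorem 1.* Use the $m$ given hyperplanes as a fully connected first layer. The points receive distinct codes, so Lemma 1 completes the network. It has $O(m+\sqrt{n/\log n})$ neurons and $O(dm+n/\log n)$ weights, and its wiring depends only on $n$, $d$ and $m$.

For the bound $O(n)$, go through the hyperplanes in order and discard each one that creates no new cell. This lets us assume $m<n$. Apply Theorem 2 with $M=\max\{m,n^{1/3},16\}$, so that $\lambda\le4$. We obtain a separating first layer with $O(m+n^{1/3})$ neurons and $O(n)$ weights. Lemma 1 adds $O(m+\sqrt{n/\log n})$ neurons and $O(n)$ weights.

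Take the wiring with fewer weights. For $\delta$-separated data, Fact 1 gives $m=O(\frac{\log n}{\delta})$, and the depth bounds in Section 4 follow from Lemma 1. ∎

### A.1 Proof of helper lemmas for Theorem 1

We first prove a version of Lupanov's bound for layered networks. Storing permutations in the weights is the device used by Maass (1994).

**Lemma 2.** *Every function $T:\{0,1\}^b\to\{0,1\}$ is computed by five fully connected layers of width $O(\sqrt{2^b/b})$.*

*Proof.* By adding dummy inputs, assume $b\ge4$. Let $c$ be the power of two in $(b/8,b/4]$. Split the input into binary numbers $u,p,i$, where $i$ has $\log c$ bits and the lengths of $u$ and $p$ differ by at most one. Each of $u$ and $p$ takes $O(\sqrt{2^b/b})$ values.

Let $F(u,p)<2^c$ be the integer whose $i$-th bit is $T(u,p,i)$. For each $u$, list the values of $p$ as $\pi_u(0),\pi_u(1),\dots$ in nondecreasing order of $F(u,p)$. Put $\theta_u(a)=|\{p:F(u,p)<a\}|$. Any bit $z$ that is needed later is copied forward by $\sigma(z-1)$.

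1. The first layer computes the indicator of each value of $u$ and each value of $i$. Every real function of $u$ is linear in these indicators.
2. The second layer computes $\sigma(p-\pi_u(v))$ and $\sigma(p-\pi_u(v)-1)$ for every position $v$. Their difference indicates whether $p=\pi_u(v)$. So the position $v^*$ of $p$ in the list is linear in the outputs.
3. The third layer computes $\sigma(v^*-\theta_u(a))=\mathbf 1_{F(u,p)\ge a}$ for $0\le a\le2^c$. Each bit of $F(u,p)$ is linear in these outputs.
4. For each $0\le j<c$, the fourth layer computes the AND of bit $j$ of $F(u,p)$ and the indicator of $i=j$.
5. The last layer takes the OR of these $c$ bits.

Since $2^c\le2^{b/4}$, all widths are $O(\sqrt{2^b/b})$. ∎

*Proof of Lemma 1.* We may assume that $n$ exceeds a large constant. If $S$ is a sum of at most $q$ bits, its parity is $\sum_{i=1}^q(-1)^{i+1}\sigma(S-i)$. So a parity takes two layers and $q+1$ neurons.

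**Step 1: Shortening the strings.** We use Gallager's (1963) codes. There is an $\alpha>0$ such that, for every large $q$ divisible by 16, some $(q/4)\times q$ matrix over $\mathbb F_2$ with 16 ones per row has no nonzero kernel vector of Hamming weight below $\alpha q$.

Pad the strings with zeros so that their length is a power of two. While the length $q$ exceeds $\sqrt n/\log^3n$, halve it as follows. Compute the $q/4$ parity checks of the code. Also divide the input into $q/4$ blocks of four bits, and copy one bit from each block, using a neuron wired to all four.

Distinct strings at distance below $\alpha q$ differ in a parity check. Strings at distance at least $\alpha q$ differ in at least $\alpha q/4$ blocks. If the copied bits are chosen at random, two such strings agree on all of them with probability at most $(3/4)^{\alpha q/4}<n^{-2}$. So some choice keeps all strings distinct, and the wiring does not depend on the choice.

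One halving takes two layers and $O(q)$ neurons and weights. All halvings together take $O(m)$ neurons and weights.

**Step 2: Hashing.** Let $B=\lceil\log n\rceil+1$, and let $Z_B\subset\mathbb F_2^q$ be the set of shortened strings. For $b=B,\dots,1$, suppose that $|Z_b|\le2^{b-1}$. Under a uniformly random linear map $\mathbb F_2^q\to\mathbb F_2^b$, a given element of $Z_b$ collides with some other element with probability at most $1/2$. Fix a map $A_b$ under which at most half of the elements collide, and let $Z_{b-1}$ be the set of colliding elements. Then $Z_0$ is empty.

The maps $A_b$ consist of $O(\log^2n)$ parities in all. They are computed by two layers of width $O(\sqrt n/\log n)$.

**Step 3: Looking up the label.** For $\ell\in\{0,1\}$, let $T_b^\ell$ be the indicator of the set of addresses $A_bz$, where $z\in Z_b\setminus Z_{b-1}$ has label $\ell$. The network outputs
$$\sigma\Big(\sum_{b=1}^B2^b\big(T_b^1(A_bz)-T_b^0(A_bz)\big)\Big).$$
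Let $z\in Z_b\setminus Z_{b-1}$. It collides at every level above $b$, so those terms vanish. The term at level $b$ is $2^b$ if the label is $1$ and $-2^b$ otherwise, and it outweighs all lower terms together. So the output is correct.

By Lemma 2, the tables can be evaluated in parallel with width $\sum_{b\le B}O(\sqrt{2^b/b})=O(\sqrt{n/\log n})$. Steps 2 and 3 thus fit in eight fully connected layers of this width, which have $O(n/\log n)$ weights. ∎

## B Proof of Theorem 2

Call a list of pairs $(x_1,y_1),\dots,(x_t,y_t)$ *triangular* if, for every $i$,
$$x_i\ne y_i\qquad\text{and}\qquad\hat x_i\notin\operatorname{span}\{\hat x_j,\hat y_j:j<i\}.$$
We use two lemmas, proved in Section B.1.

**Lemma 3.** *Let $Y$ be finite, and suppose that $\{\hat x:x\in Y\}$ spans a space of dimension $q$. Then every affine function agrees on $Y$ with one of cost at most $q$.*

**Lemma 4.** *All pairs of a triangular list of length $t$ are cut by one hyperplane of cost at most $2t$.*

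*Proof of Theorem 2.* Put $R=\sqrt M$. Since $M\ge16$, we have $R\ge4$ and $\log(R/2)\ge\frac14\log M$.

**Step 1: One phase.** A phase starts with a nonempty set $Y\subseteq X$ of size $u$ and an empty family of hyperplanes. Within the phase, cells are the cells of $Y$ under this family. Put $t=\lceil u/M\rceil$.

Build a list by appending pairs one at a time, subject to three rules:

- the list is triangular;
- the pairs are disjoint, and each lies inside a current cell;
- each cell $Q$ contains at most $\lceil|Q|/R\rceil$ pairs.

If the list reaches length $t$, add the hyperplane given by Lemma 4, update the cells, and start a new list. If the list is shorter and cannot be extended, end the phase.

**Step 2: The cost of a phase.** Define the potential
$$\Phi=\sum_{\text{cells }Q}\left(|Q|-1+\frac{\log(|Q|!)}{\log(R/2)}\right).$$
It is nonnegative, it never increases when a cell is split, and initially it is at most $u(1+4\log n/\log M)\le4\lambda u$.

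Suppose that a hyperplane is added, and that a cell $Q$ contains $a\ge1$ pairs of its list. The pairs are disjoint and all are cut, so $Q$ splits into two parts of size at least $a$. The contribution of $Q$ to $\Phi$ falls by at least
$$1+\frac{\log\binom{|Q|}{a}}{\log(R/2)}.$$
We claim that this is at least $a$. The claim is clear for $a=1$. If $a\ge2$, the third rule gives $|Q|>R$ and $a\le2|Q|/R$. Hence $\binom{|Q|}a\ge(|Q|/a)^a\ge(R/2)^a$, as required.

Each hyperplane therefore lowers $\Phi$ by at least $t$ and costs at most $2t$. So the phase adds at most $4\lambda u/t\le4\lambda M$ hyperplanes, of total cost at most $8\lambda u$.

**Step 3: What a phase leaves unseparated.** The final list has at most $t-1<u/M$ pairs. Let $E_Y$ be the span of the vectors $\hat x$ over all points $x$ of this list, so that $\dim E_Y\le2u/M$. Call a cell $Q$ *full* if it contains $\lceil|Q|/R\rceil$ pairs of the list, and let $Y'$ be the union of the full cells. Then
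$$|Y'|\le R(t-1)\le u/R.$$

Let $Q$ be a cell with $|Q|\ge2$ that is not full. It contains fewer than $|Q|/R\le|Q|/4$ pairs. So more than half of its points, and hence at least two, are unused by the list.

Suppose that some $x\in Q$ had $\hat x\notin E_Y$. Then $x$ would be unused, and pairing it with another unused point of $Q$ would extend the list. This is impossible, so $\hat x\in E_Y$ for all $x\in Q$.

Thus every pair of distinct points $x,y\in Y$ left uncut by the phase satisfies $x,y\in Y'$ or $\hat x,\hat y\in E_Y$.

**Step 4: Combining the phases.** Run phases on $Y_0=X$, $Y_1=Y_0'$, and so on, until the set is empty. Since $|Y_i|\le nR^{-i}$, there are at most $2\lambda$ phases, and $\sum_i|Y_i|\le4n/3$. Together the phases use at most $8\lambda^2M$ hyperplanes, of total cost at most $32\lambda n/3$.

Let $E=\sum_iE_{Y_i}$, so that $\dim E\le8n/(3M)$. Suppose that no phase cuts the distinct points $x,y$. Applying Step 3 to the last $Y_i$ that contains both shows that $\hat x,\hat y\in E$.

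By Lemma 3, each of the $m$ original hyperplanes agrees on $\{x\in X:\hat x\in E\}$ with one of cost at most $\dim E$. These $m$ replacements cut all remaining pairs, and their total cost is at most $8n/3$ because $m\le M$. Altogether we have at most $9\lambda^2M$ hyperplanes, of cost at most $14\lambda n$. ∎

**Remark 1.** The set $\{e_1,\dots,e_n\}$ is separated by $\lceil\log n\rceil$ hyperplanes. Suppose that $M'$ hyperplanes of total cost $C$ separate it. At least $n/2$ coordinates $j$ are used by at most $2C/n$ hyperplanes each. For these $j$, the codes of $e_j$ and of the origin differ in at most $2C/n$ places. The codes of the $e_j$ are distinct, so $n/2\le(M'+1)^{2C/n}$. If $\log n\le M\le n$ and $M'\le9\lambda^2M$, then $M'\le9M^3$, and hence $C=\Omega(\lambda n)$.

### B.1 Proof of helper lemmas for Theorem 2

*Proof of Lemma 3.* The vector of values of an affine function on $Y$ lies in the column space of the matrix with rows $\hat x$, $x\in Y$. That space is spanned by $q$ of the columns. ∎

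*Proof of Lemma 4.* Suppose inductively that $h(x_j)h(y_j)<0$ for all $j<i$. By triangularity, some affine function $g$ vanishes on all earlier points and has $g(x_i)=1$.

Since $x_i\ne y_i$, the vector $\hat y_i-g(y_i)\hat x_i$ is nonzero. After a small perturbation of $h$, which preserves the strict inequalities, we may therefore assume that
$$\beta:=h(y_i)-g(y_i)h(x_i)\ne0.$$
The function $h-(h(x_i)+\varepsilon\beta)g$ agrees with $h$ on the earlier points. Its values at $x_i$ and $y_i$ are $-\varepsilon\beta$ and $\beta(1-\varepsilon g(y_i))$, which have opposite signs for small $\varepsilon>0$. This completes the induction. Finally, apply Lemma 3 to the points of the list. ∎

## C Proof of Theorem 3

To *mark* a value $\theta$ in coordinate $j$ means to add the two hyperplanes $x_j-\theta$ and $\theta-x_j$. If two points share a cell, their $j$-th coordinates are then either equal or in the same open interval determined by the marks.

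**Lemma 5.** *Let $X$ satisfy Assumption 2, with $|X|\le n$, and let $r\ge2$. Then $X$ is separated by $O(\Lambda(r)/\delta)$ marks in each coordinate, together with $O(n/r)$ further marks in total.*

*Proof of Theorem 3.* Any cell with at least two points can be split by one mark, so $n-1$ marks always suffice.

For $W$, use either these marks or Lemma 5 with $r=2+n\delta/d$. The latter gives $O(\frac d\delta\Lambda(n\delta/d))$ marks in all.

For $W_{\rm fix}$, use either the $n-1$ marks or Lemma 5 with $r=2+n\delta$. Each coordinate then needs $O(\min\{n,\Lambda(n\delta)/\delta\})$ marks. Give every coordinate that many pairs of first-layer neurons, wired to it alone. This wiring does not depend on $X$.

In both cases Lemma 1 completes the network within the stated bounds. ∎

### C.1 Proof of Lemma 5

**Step 1: Large coordinates.** Let $K\ge2$ be a parameter. In every coordinate, mark $0$ and the values $\pm K^{-1}(1+\delta/4)^i$ for $i=0,1,\dots$, up to the first one of magnitude above $1$. This takes $O(\frac{\log K}\delta)$ marks per coordinate.

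Distinct points $x,y$ in one cell have the same set $J=\{j:|x_j|<1/K\}$, and $|x_j-y_j|\le\frac\delta4|x_j|$ for $j\notin J$. Hence
$$\sum_{j\in J}(x_j-y_j)^2\ge\tfrac{15}{16}\delta^2.\tag{1}$$

If $d\le\log(2+r)$, take $K=2\sqrt d$, and also mark the $O(1/\delta)$ multiples of $\delta/K$ in $[-1/K,1/K]$ in every coordinate. Within a cell, the left side of (1) is then at most $d\delta^2/K^2=\delta^2/4$. So every cell is a single point, and the lemma holds.

Otherwise take $K=C\log r$ for a large constant $C$, so that $\log K=O(\Lambda(r))$, and continue.

**Step 2: Weighted quantiles.** In coordinate $j$, give the point $x$ mass $x_j^2$. Scan the distinct values of this coordinate in increasing order. Mark a value whenever the mass accumulated since the previous mark of this scan, including the mass at the current value, is at least $r$. The total mass over all coordinates is at most $n$, so this adds at most $n/r$ marks. Every open interval determined by the marks now has mass below $r$.

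Fix a cell $Q$ of the marks placed so far, and let $F\subseteq J$ consist of the coordinates in $J$ that are not constant on $Q$. Each $j\in F$ has constant nonzero sign on $Q$. The marks in Step 3 are symmetric about zero, so we may treat these signs as positive. Thus, for $j\in F$,
$$0<x_j<1/K\ \text{ for all }x\in Q,\qquad\text{and}\qquad\sum_{x\in Q}x_j^2<r.\tag{2}$$

**Step 3: Random marks.** Perform two independent rounds. In each round and each coordinate, draw $\lceil1/\delta\rceil$ independent uniform numbers $\xi\in[0,1]$ and mark $\pm\xi^2/K$.

The density of $\xi^2/K$ at $\theta\in(0,1/K)$ is $\frac12\sqrt{K/\theta}$. Consider intervals in distinct coordinates, of total length $L$, all contained in $[0,a]$ for some $0<a\le1/K$. One round misses all of them with probability at most
$$\exp\Big(-\frac L{2\delta}\sqrt{K/a}\Big).\tag{3}$$

For $y\in Q$, let $\alpha(y)$ be the largest $a>0$ such that
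$$\sum_{j\in F:\ y_j\ge a}y_j^2\ge\delta^2/4,$$
and let $\alpha(y)=0$ if there is no such $a$. In either case, the coordinates of $y$ in $F$ that strictly exceed $\alpha(y)$ have sum of squares below $\delta^2/4$.

Order $Q$ by nondecreasing $\alpha$. Call $y$ *bad* if, after both rounds, it still shares a cell with an earlier point. The first point is never bad. Fix any other point $y$, and put $a=\alpha(y)$.

Let $x$ precede $y$. The coordinates $j\in F$ with $\max(x_j,y_j)>a$ contribute less than $\delta^2/2$ to (1), because $(x_j-y_j)^2\le\max(x_j,y_j)^2$. The remaining coordinates in $F$ therefore contribute at least $\delta^2/4$. So $a>0$, and
$$\sum_{j\in F:\ x_j,y_j\le a}|x_j-y_j|\ge\delta/2.$$
By (3), the second round fails to cut $x,y$ with probability at most $e^{-z/4}$, where $z=\sqrt{K/a}\ge K$.

The intervals $[y_j/2,y_j]$, for $j\in F$ with $y_j\ge a$, lie in $[0,1/K]$ and have total length at least $\delta/4$. By (3), the first round misses all of them with probability at most $e^{-K/8}$. If it hits the interval in coordinate $j$, then every point still in the cell of $y$ has $x_j\ge a/2$. By (2), there are at most $4r/a^2\le4rz^4$ such points. Hence
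$$\Pr(y\text{ is bad})\le e^{-K/8}+4rz^4e^{-z/4}\le1/r,$$
provided that $C$ is large enough.

**Step 4: The remaining pairs.** Fix an outcome with at most $n/r$ bad points in $X$. Each resulting cell contains exactly one point that is not bad, so there are at least $|X|-n/r$ cells. As in Har-Peled and Jones (2017), we finish by cutting the remaining pairs individually. Each such mark creates a new cell, so at most $n/r$ are needed. ∎

## D Proof of Theorem 4

The first layer of a network that computes a labeling must cut every pair with opposite labels. Call a family of hyperplanes with this property *adequate*. We use the standard bound that halfspaces cut out at most $(L+1)^{s+1}$ subsets of any $L$ points in $\mathbb R^s$. Our clusters come from the following lemma, proved in Section D.1.

**Lemma 6.** *Let $s$ be large and $\ell=\lfloor s/20\rfloor$. There is a labeled set $U_s\subset\{\pm1\}^s$ of size $2^\ell$ such that:*

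1. *distinct points of $U_s$ are at Euclidean distance at least $\sqrt s$;*
2. *for every $w$, the average of $\langle w,u\rangle^2$ over $u\in U_s$ is at most $2\|w\|^2$;*
3. *every adequate family satisfies $\sum_hH(p_h)\ge\ell/100$, where $p_h\le1/2$ is the fraction of $U_s$ on the smaller side of $h$.*

*Proof of Theorem 4.*

**Step 1: Two elementary bounds.** The first is the counting argument of Cover (1965) and Baum (1988). Suppose that a wiring with $V$ weights memorizes some set of $n$ points. After deleting hidden neurons with no outgoing weight, it has at most $V+1$ neurons. Once the earlier layers are fixed, a neuron with $f$ incoming weights has at most $(n+1)^{f+1}$ output patterns on the data. Thus $2^n\le(n+1)^{2V+1}$, and $W_{\rm fix}\ge W=\Omega(n/\log n)$.

For the second, give the point $i\delta e_j$ the label $i\bmod2$, for $0\le i\le\lfloor1/\delta\rfloor$. A hyperplane cuts at most one consecutive pair on axis $j$, and only if its $j$-th coefficient is nonzero. Taking initial segments of all the axes together, or of one axis at a time, gives
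$$W\ge\min\{n-1,\ d\lfloor1/\delta\rfloor\},\qquad W_{\rm fix}\ge d\min\{n-1,\lfloor1/\delta\rfloor\}.\tag{4}$$

**Step 2: A dataset in $k$ dimensions.** Let $k$ be a sufficiently large power of 4. A *scale* is a power of 4 in $[\sqrt k,k]$. There are at least $\frac14\log k$ scales.

Identify the coordinates with the field $\mathbb F_k$. For each scale $s$, fix a set $S_0\subseteq\mathbb F_k$ of size $s$, and list the $k(k-1)$ *supports* $aS_0+b$ with $a\neq0$, keeping repetitions. A random support from this list contains a given coordinate with probability $s/k$. It contains two given coordinates with probability at most $(s/k)^2$.

For each scale $s$ and each listed support $S$, draw $N=\lceil k^2\delta^{-1}\log(1/\delta)\rceil$ independent *centers*. Each is uniform in the cube $[\frac1{3\sqrt s},\frac1{2\sqrt s}]^S$ and is zero outside $S$. Put $\varepsilon_s=\delta/\sqrt s$. At each center $c$, place the labeled *cluster* $c+\varepsilon_sU_s$, using the coordinates in $S$.

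Every point is at distance $\delta$ from its center, so its norm lies in $[1/4,1]$. Points in one cluster are at least $\delta$ apart. The total number of points is at most
$$k^3N2^{k/20}\le2^k\delta^{-1}\log(1/\delta).\tag{5}$$

**Step 3: Choosing the centers.** We avoid two events.

- $\mathcal E_1$: two centers are within distance $3\delta$.
- $\mathcal E_2$: for some scale $s$, listed support $S$, unit vector $w\in\mathbb R^S$ and real $b$, at least $306\delta N$ of the $N$ corresponding centers satisfy $|\langle w,c\rangle-b|\le\varepsilon_s$.

The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, and the cube has side $1/(6\sqrt s)$. So a center of scale $s$ falls within $3\delta$ of a given point with probability at most $(75\delta)^s\le\delta^{\sqrt k/2}$. There are at most $k^6\delta^{-2}$ centers, and hence $\Pr(\mathcal E_1)\le k^{12}\delta^{\sqrt k/2-4}<1/3$.

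Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). So $\langle w,c\rangle$ has density at most $6\sqrt{2s}$, and a slab of half-width $3\varepsilon_s$ has probability at most $51\delta$. By the Chernoff bound, such a slab contains $306\delta N$ or more centers with probability at most $2^{-306\delta N}\le\delta^{306k^2}$.

Now round $w$ to an $\varepsilon_s$-net of the sphere and $b$ to a multiple of $\varepsilon_s$ in $[-1,1]$. The part of any slab of half-width $\varepsilon_s$ inside the cube then lies in one of at most $(3/\varepsilon_s)^{s+1}$ fixed slabs of half-width $3\varepsilon_s$. Therefore
$$\Pr(\mathcal E_2)\le k^3(3\sqrt k/\delta)^{k+1}\delta^{306k^2}<1/3.$$
Both estimates hold for all $\delta\le10^{-4}$ once $k$ exceeds an absolute constant. Fix centers for which neither event occurs. The resulting dataset $X_k$ satisfies Assumption 2.

**Step 4: The contribution of one hyperplane.** Let $h(x)=\langle w,x\rangle+b$, let $T$ be the support of $w$, and suppose that $t=|T|\ge1$. The *entropy* of $h$ on a cluster is $H(p)$, where $p$ is the fraction of the cluster on the smaller side of $h$. Let $H_s(h)$ be its average over all clusters of scale $s$.

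Fix a support $S$, and let $w_S$ be the restriction of $w$ to $S$. If $w_S=0$, the entropy is zero on every cluster with this support. Otherwise put $z(c)=|h(c)|/(\varepsilon_s\|w_S\|)$. Part 2 of Lemma 6 and Markov's inequality give $p\le2/z(c)^2$ for the cluster at $c$. Since $H(p)=O(p^{3/4})$, its entropy is $O((1+z(c))^{-3/2})$.

Because $\mathcal E_2$ does not occur, for each integer $i\ge0$ only $O(\delta N)$ of the centers have $z(c)\in[i,i+1)$. Summing over $i$ shows that the average entropy over these $N$ clusters is $O(\delta)$.

Next we bound the fraction of supports that contribute. The fraction with $|S\cap T|\ge2$ is at most $\min\{1,(ts/k)^2\}$. If $S\cap T=\{j\}$, then $h$ can split a cluster with support $S$ only when
$$-\frac b{w_j}\in I_s:=\left[\frac{1/3-\delta}{\sqrt s},\ \frac{1/2+\delta}{\sqrt s}\right].$$
Let $t_s$ count the indices $j\in T$ with this property. The intervals $I_s$ of different scales are disjoint, so $\sum_st_s\le t$. We obtain
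$$H_s(h)=O(\delta)\left(\min\Big\{1,\Big(\frac{ts}k\Big)^2\Big\}+\frac{t_ss}k\right).$$
Since the scales form a geometric progression, it follows that
$$\sum_s\frac ksH_s(h)=O(\delta)\left(t\sum_s\min\Big\{\frac k{ts},\frac{ts}k\Big\}+\sum_st_s\right)=O(\delta t).\tag{6}$$

By part 3 of Lemma 6, an adequate family for $X_k$ has $\sum_hH_s(h)=\Omega(s)$ at every scale. So the left side of (6), summed over the family, is $\Omega(k\log k)$. Hence every adequate family for $X_k$ has cost
$$\Omega\Big(\frac{k\log k}\delta\Big).\tag{7}$$

**Step 5: Passing to dimension $d$.** Put $\rho=\frac{n\delta}{d\log(1/\delta)}$ in the case of $W$, and $\rho=\frac{n\delta}{\log(1/\delta)}$ in the case of $W_{\rm fix}$. Let $\kappa=\min\{d,\log(2+\rho)\}$. If $\kappa$ is below a large constant, Step 1 proves the theorem.

Otherwise let $k$ be the largest power of 4 not exceeding $\kappa-1$. Then $k\le d$, $2^k\le\rho$ and $\log k=\Omega(\Lambda(\rho))$. Place a copy of $X_k$ on each of $\lfloor d/k\rfloor$ disjoint blocks of coordinates.

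In the case of $W$, the union of the copies has at most $n$ points by (5). It satisfies Assumption 2, because points in different copies are orthogonal and have norm at least $1/4$. In the case of $W_{\rm fix}$, each copy has at most $n$ points by (5), and the same wiring must memorize each of them.

In both cases, (7) shows that $\Omega(k\log k/\delta)$ first-layer weights are attached to every block. The total is $\Omega(d\Lambda(\rho)/\delta)$. Together with Step 1, this proves the theorem. ∎

### D.1 Proof of Lemma 6

Draw $L=2^\ell$ points independently and uniformly from $\{\pm1\}^s$. By Hoeffding's inequality, some two differ in fewer than $s/4$ coordinates with probability at most $L^2e^{-s/8}$. Likewise, the average of $u_iu_j$ exceeds $1/s$ in absolute value for some $i\ne j$ with probability at most $2s^2e^{-L/(2s^2)}$. Both bounds tend to zero, so we can fix $U_s$ avoiding both events. Part 1 follows. Part 2 holds because the average of $\langle w,u\rangle^2$ is at most $\|w\|^2+\|w\|_1^2/s\le2\|w\|^2$.

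For part 3, consider any labeling that has an adequate family with $\sum_hH(p_h)<\ell/100$. Call $h$ *minor* if $p_h\le L^{-1/2}$, and *major* otherwise. A minor hyperplane has $H(p_h)\ge p_h\ell/2$. So at most $L/50$ points lie on the smaller side of some minor hyperplane. A major hyperplane has $H(p_h)\ge L^{-1/2}$, so there are at most $\ell\sqrt L$ major hyperplanes.

By subadditivity, the partition of $U_s$ by the major hyperplanes has entropy at most $\ell/100$. By Markov's inequality, at most $L/50$ points lie in cells of size below $\sqrt L$. There are at most $\sqrt L$ other cells. Within each of them, the points on the larger side of every minor hyperplane are not cut from one another, so they share a label.

The labeling therefore agrees on at least $0.96L$ points with the indicator of a union of at most $\sqrt L$ cells of a partition by at most $\ell\sqrt L$ halfspaces. Such an indicator is determined by the subsets that the halfspaces cut out of $U_s$ and by one point from each chosen cell. So there are at most $2^{O(s^3\sqrt L)}$ such indicators.

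By Hoeffding's inequality, a uniformly random labeling agrees with a given function on $0.96L$ or more points with probability at most $e^{-L/3}$. For large $s$, some labeling is thus close to none of these indicators, and that labeling satisfies part 3. ∎
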